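# A Square-Root Law for Pruning Belief-State Query Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-state query (BSQ) policies let a user fix the rules an agent follows under partial observability while leaving their probability thresholds to be optimized. Many branches of the resulting strategy tree are inconsistent with every choice of thresholds and can be pruned. We ask how much of the tree survives. In general, a single outcome of the environment's randomness can leave exponentially many branches in the horizon $H$. We prove that only $2^{\tilde O(\sqrt H)}$ remain if the model has rational probabilities and a forgetful filter, which arbitrarily weak noise on the hidden state can ensure. The exponent $1/2$ is optimal, even with two rules and one threshold. For every fixed model and policy of this kind, near-optimal thresholds can therefore be found in time $2^{\tilde O(\sqrt H)}$. For some such model, time $2^{o(\sqrt H/\log H)}$ would refute the randomized Exponential Time Hypothesis. We also show that forgetfulness makes the infinite-horizon cost a pure jump function of the thresholds, whereas without it this cost can be linear or have unbounded variation.

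## 1 Introduction

Requirements on an agent that cannot observe its state are naturally phrased in terms of what it believes. Bramblett and Srivastava (2024) formalize such requirements as parameterized BSQ policies: the user writes rules containing thresholds on probabilities, and a solver chooses the thresholds. Their analysis uses a *strategy tree*, which branches on both rules and observations. They note that a branch can be pruned if no threshold values produce it, and suggest that this makes optimization easier than the size of the tree indicates. This raises a quantitative question: *how much branching on rules survives the pruning?*

Consider a robot operating a gate that it cannot see. The gate is open or closed, and latched or loose. It starts loose and is equally likely to be open or closed. Pushing latches a loose closed gate, and pulling latches a loose open gate. A loose gate that fails to latch swings to a uniformly random loose position, and a latched gate does not move. After each action, the shift continues with probability $\mu<1$. When the shift ends, the robot is told so and reaches its goal, taking one extra step to stow its arm if it last pulled. The user's rule is: *if the gate is "likely" to be open, push; otherwise, pull.*

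In this Gate problem, the belief performs a binary search for the threshold $\vartheta\in[0,1)$ that defines "likely". The actions spell out the binary digits of $\vartheta$, so nothing is pruned while the shift lasts. For $\mu=1/2$, the infinite-horizon expected cost is $2+\vartheta$.

Now suppose that at each step of the shift, with rational probability $\varepsilon>0$, a gust puts the gate in a uniformly random state. Our results show that, however small $\varepsilon$ is, only $2^{\tilde O(\sqrt H)}$ of the $2^H$ action sequences survive, and the cost changes with $\vartheta$ only through jumps. The same conclusions hold with arbitrary sensors, compound queries, and any fixed numbers of states and thresholds. We prove the following:

1. A $2^{\tilde O(\sqrt H)}$ bound on the branches that survive under any outcome of the environment's randomness, for every forgetful model (Sec. 4.1).
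2. A forgetful model and a one-threshold policy for which $2^{\Omega(\sqrt H)}$ branches survive (Sec. 4.2).
3. An infinite-horizon counterpart of the piecewise-constant cost theorem of Bramblett and Srivastava (Sec. 4.3).
4. A $2^{\tilde O(\sqrt H)}$-time optimization algorithm, with a conditional lower bound that matches up to logarithmic factors in the exponent (Sec. 5).

## 2 Related Work

Bramblett and Srivastava (2024) prove that the finite-horizon cost of a BSQ policy is piecewise constant, and that their Partition Refinement Search (PRS) converges in the limit. Their complexity estimate is linear in the number of leaves, and hence exponential in $H$. Comparing policies on shared random scenarios is due to Kearns et al. (1999) and Ng and Jordan (2000). Enumerating the parameter regions on which sampled runs are constant is standard in algorithm configuration (Gupta and Roughgarden, 2017). Our algorithm combines these ideas, and our contribution is the bound on its running time. Filter stability also speeds up unconstrained planning by allowing beliefs to be approximated (Golowich et al., 2022). That approach does not transfer directly, since an arbitrarily small belief error can change the rule selected.

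The closest mathematical work is Chazelle (2018). He studies Markov chains whose transition matrix is selected by thresholding the current distribution, and proves asymptotic periodicity for almost every threshold shift in the irreducible case. We borrow the idea of his Fact 3.4, a rank argument at geometrically spaced times that plays contraction against the bit length of rational numbers. His systems have no observations, so their updates are linear, and his Lemma 3.3 requires on the order of $T^{1-\alpha}$ of the first $T$ times, for a small $\alpha>0$. We handle Bayesian normalization, need only polylogarithmically many times, and discard no threshold values. These differences produce the square-root bound.

For piecewise contractions, Gaivão (2022) and Gaivão and Pires (2026) show that the exponential growth rate of itineraries tends to zero over shrinking neighborhoods of typical parameters. These results concern autonomous maps and give no subexponential rate. Dance and Silander (2019) use mechanical words to prove bounded variation in the threshold for scalar Kalman filtering, which is a one-dimensional precursor of Sec. 4.3.

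Our lower bound uses the encoding of a stack in a real number (Koiran et al., 1994) and the embedding of linear maps into stochastic matrices (Turakainen, 1969). It also uses the fact that a contraction can generate many itineraries near a discontinuity (Kruglikov and Rypdal, 2006).

## 3 Formal Framework

### 3.1 Forgetful Goal-Oriented POMDPs

A goal-oriented POMDP (gPOMDP) $\mathcal P$ has a set $\mathcal S$ of $d$ states, finite sets of actions and observations, a transition function $\mathcal T$, an observation function $\Omega$, and a set $\mathcal G$ of absorbing goal states. **All probabilities are assumed rational.** Define
$$M_{a,o}(s,s')=\mathcal T(s,a,s')\,\Omega(s',a,o),$$
and let $Q$ be a common denominator of these entries.

For an action-observation history $h$ of length $|h|$, let $M_h$ be the corresponding matrix product. From a belief $b$, the observations of $h$ have probability $\Pr_b(h)=bM_h\mathbf 1$ given its actions. If this is positive, $h$ is *possible from $b$*, and the updated belief is $bp^*(b,h)=bM_h/\Pr_b(h)$. We identify a state with the point mass on it.

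**Definition 1.** A gPOMDP is *forgetful* if there are $C\ge1$ and $\lambda\in(0,1)$ such that, whenever a history $h$ is possible from both states $s$ and $s'$,
$$\Pr\nolimits_s(h)\le C\Pr\nolimits_{s'}(h)\qquad\text{and}\qquad \|bp^*(s,h)-bp^*(s',h)\|_1\le C\lambda^{|h|}.$$

A standard sufficient condition uses *subrectangular* matrices (Kaijser, 1975), whose positive entries occupy exactly a set of rows times a set of columns.

**Lemma 1.** *If every $M_{a,o}$ is subrectangular, then $\mathcal P$ is forgetful.*

Lemma 1 applies whenever the state consists of a visible part, revealed by each observation, and a hidden part that can take each of its values with positive probability after every transition. The dynamics of the visible part and the sensor for the hidden part are arbitrary. The goal can be a visible value with a single hidden value. The Gate problem with $\varepsilon>0$ has this form.

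### 3.2 BSQ Policies and Strategy Trees

We identify a formula $\varphi$ with the set of states satisfying it.

**Definition 2.** A *belief-state query* compares $b(\varphi)$ with a parameter or a rational constant. A *parameterized BSQ policy* $\pi$ consists of $m$ rules $\Psi\to a$, where each $\Psi$ is a Boolean combination of queries. For each belief and each parameter vector $\vartheta\in\mathbb R^n$, exactly one rule applies.

Bramblett and Srivastava also allow a parameter to be compared with a fully observable quantity. Cutting each parameter axis at the finitely many values of such quantities reduces this case to Definition 2 on each cell.

The *strategy tree* starts at the initial belief $b_0$ and branches alternately on all rules and all possible observations, for $H$ steps. A leaf is *aligned* if a single $\vartheta$ selects every rule on its path. The *braid* of $\vartheta$ is the set of leaves reachable under $\vartheta$. With $\tau$ the time of reaching $\mathcal G$, the expected cumulative cost is $E_\pi(\vartheta;H)=\mathbb E_\vartheta[\min(\tau,H)]$.

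Throughout, $H\ge2$, and $b_0$ has a common denominator $Q_0\le2^H$. This holds for any fixed $b_0$ once $H$ is large. Implied constants depend on $\mathcal P$ and $\pi$, but not on $H$ or $b_0$. We write
$$\Lambda_H=\sqrt H\,(\log_2H)^{d^2/2}.$$

### 3.3 Scenarios and Traces

To separate branching on rules from branching on observations, we fix the environment's randomness.

**Definition 3.** A *scenario* $\omega$ consists of integers $\omega_0\in\{1,\dots,Q_0\}$ and $\omega_1,\dots,\omega_H\in\{1,\dots,Q\}$. Through fixed lookup tables, $\omega_0$ selects the initial state, and $\omega_t$ selects the next state and observation given the current state and action. The tables reproduce the model's probabilities when $\omega$ is uniform.

Suppose that the queries involving parameters compare $b(\varphi_j)$ with $\vartheta_{i_j}$, for $j=1,\dots,k$.

**Definition 4.** The *sign vector* of $\vartheta$ at $b$ is $\big(\operatorname{sgn}(b(\varphi_j)-\vartheta_{i_j})\big)_{j\le k}\in\{-1,0,1\}^k$. The *trace* of $\vartheta$ in $\omega$ is the sequence of the $H$ sign vectors met when $\pi$ is executed with parameters $\vartheta$ in scenario $\omega$.

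Given $\omega$, a trace determines the rules, states, observations and beliefs of the run. The parameters sharing a trace therefore form a *box*, meaning a product of intervals, with singletons allowed.

## 4 Formal Analysis

This section states the structural results and explains the ideas behind them. The proofs are in Appendix B.

### 4.1 Pruning Leaves Few Traces

A binary search requires the query value to return repeatedly to a short interval. In a forgetful model, frequent returns turn out to be possible only near algebraic numbers of small height.

For a constant integer $\kappa\ge1$, let $R_L$ be the set of real roots of nonzero integer polynomials of degree at most $2d$ whose coefficients are at most $2^{\kappa L}$ in absolute value. Then $|R_L|=2^{O(L)}$. An interval $J\subseteq[0,1]$ of length $|J|$ is *$L$-generic* if $\operatorname{dist}(J,R_L)>|J|$.

**Lemma 2.** *For every forgetful gPOMDP, $\kappa$ can be chosen so that the following holds for all integers $L\ge2$. If $J$ is $L$-generic and $\varphi\subseteq\mathcal S$, then along any possible history from any belief, $b_t(\varphi)\in J$ for at most $O(\log^{d^2}L)$ of any $L$ consecutive times $t$.*

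Call a belief node *undecided* for a box $B$ if its sign vector is not constant over $\vartheta\in B$. We can cut each axis into $2^{O(L)}H$ intervals, each of which is either generic or unable to make a node undecided. By Lemma 2, a path then has at most about $H/L$ undecided nodes, up to logarithmic factors. Balancing $L$ against $H/L$ gives the square root.

**Theorem 1.** *Let $\mathcal P$ be forgetful and let $\pi$ be a parameterized BSQ policy. There is a partition of $\mathbb R^n$ into $2^{O(\Lambda_H)}$ boxes such that, for each box $B$, every root-to-leaf path of the strategy tree has $O(\Lambda_H)$ nodes undecided for $B$.*

For a leaf $\ell$ with history $h$, put $\Pr(\ell)=\Pr_{b_0}(h)$. These weights sum to $1$ over each braid and to $m^H$ over the whole tree.

**Theorem 2 (Square-root law).** *Under the same assumptions, in every scenario the vectors $\vartheta\in\mathbb R^n$ produce at most $2^{O(\Lambda_H)}$ traces, and hence reach at most that many leaves. Moreover,*
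$$\sum_{\ell\text{ aligned}}\Pr(\ell)\le 2^{O(\Lambda_H)}.$$

### 4.2 The Square Root Is Optimal

A forgetful belief can still store a $p$-bit word, provided the policy keeps reading and rewriting it. Each rewrite takes $O(p)$ steps and permits one comparison of the whole word with the digits of the threshold. The agent can thus extract $p$ digits in $O(p^2)$ steps.

**Theorem 3.** *There are a forgetful gPOMDP, an initial belief, and a policy "if $b(\varphi)>\vartheta$ then $a_1$, else $a_0$" that reaches $2^{\Omega(\sqrt H)}$ different leaves in every scenario as $\vartheta$ ranges over $[0,1]$.*

Observations in this construction are determined by the actions, so each braid is a single leaf. Its number of braids therefore lies between $2^{\Omega(\sqrt H)}$ and $2^{\tilde O(\sqrt H)}$, and is neither polynomial nor exponential.

### 4.3 The Infinite-Horizon Cost Is a Pure Jump Function

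For $\gamma\in(0,1]$, let $E^\gamma_\pi(\vartheta)=\sum_{t\ge0}\gamma^t\Pr_\vartheta(\tau>t)$. Call $\mathcal P$ *proper* if $\Pr(\tau>t)$ decays exponentially, uniformly over all randomized history-dependent policies. A limit of piecewise-constant functions need not retain any of their structure. Here the structure persists because the weight of the aligned branches grows more slowly than every exponential.

**Theorem 4.** *Let $\mathcal P$ be forgetful. If $\gamma<1$ or $\mathcal P$ is proper, there are boxes $B_i$ and numbers $e_i\ge0$ with*
$$E^\gamma_\pi=\sum_i e_i\mathbf 1_{B_i},\qquad\sum_ie_i<\infty .$$
*In particular, along every line in parameter space, $E^\gamma_\pi$ has bounded variation and changes only through jumps.*

Forgetfulness cannot be dropped from Theorem 2 or Theorem 4.

**Proposition 1.** *The Gate problem with $\varepsilon=0$ and $0<\mu<1$ is proper and reaches $2^H$ leaves in some scenario. On $[0,1)$, its cost $E^1_\pi$ equals $2+\vartheta$ if $\mu=1/2$, and has infinite variation on every open subinterval if $\mu>1/2$.*

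## 5 Scenario Refinement Search

PRS refines a partition using one sampled parameter value at a time. Scenario Refinement Search (SRS) instead follows all parameter values through each sampled scenario.

> **Algorithm 1: Scenario Refinement Search**
>
> *Inputs:* $\mathcal P$, $\pi$, $b_0$, $H$, a sample size $N$, and a fixed parameter box $\mathcal D$ with rational or infinite endpoints.
>
> 1. Draw $N$ independent uniform scenarios.
> 2. For each scenario, start with the box $\mathcal D$ and repeat the following $H$ times:
>    - Split each current box according to the sign vector at its belief, discarding empty pieces.
>    - For each piece, apply its rule and update its state, belief and cost.
> 3. Form the grid generated by the endpoints of all final boxes, keeping each endpoint as a separate cell of its axis.
> 4. Return a rational point of a grid cell in $\mathcal D$ with the smallest average cost.

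**Theorem 5.** *Let $\mathcal P$ be forgetful and $\eta\in(0,1)$. For an explicit $N$ polynomial in $H/\eta$, SRS runs in time $2^{O(\Lambda_H)}\eta^{-O(1)}$. With probability at least $0.9$, its output $\hat\vartheta$ satisfies*
$$E_\pi(\hat\vartheta;H)\le\min_{\vartheta\in\mathcal D}E_\pi(\vartheta;H)+\eta.$$

SRS uses exact beliefs, so its guarantee applies to the user's rules as written. It does not need to know $C$, $\lambda$, or the partition of Theorem 1.

**Complexity analysis.** For a fixed model, unconstrained planning to additive error $\eta$ takes time polynomial in $H/\eta$ by discretizing beliefs (Lovejoy, 1991). Requiring alignment changes this. By the sparsification lemma (Impagliazzo et al., 2001), the randomized Exponential Time Hypothesis (rETH) implies that no bounded-error algorithm decides satisfiability of 3-CNF formulas with at most $v$ variables and $v$ clauses in time $2^{o(v)}$.

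**Theorem 6.** *Assume rETH. For the fixed gPOMDP and policy of Theorem 3, no algorithm with input $(b_0,H)$ and running time $2^{o(\sqrt H/\log H)}$ finds, with probability at least $2/3$, a rational threshold whose cost is within $H/4$ of the minimum.*

## 6 Conclusion

We determined, up to logarithmic factors in the exponent, how much of a strategy tree can survive pruning when the filter is forgetful. The same square-root exponent governs the number of surviving branches per scenario and, under rETH, the time needed to optimize the thresholds. The bound also shows that the jump structure of the cost persists at infinite horizon.

**Limitations and future work.** The results are asymptotic in $H$. Their constants grow with the model size and with the bit length of its probabilities, and we have not evaluated SRS empirically. We do not know whether the logarithmic factor in $\Lambda_H$, rationality, or the first inequality of Definition 1 is necessary. Theorem 2 does not bound the total number of braids by $2^{O(\Lambda_H)}$ when observations are random. Finally, models whose hidden variables never change, such as the Spaceship Repair problem of Bramblett and Srivastava, are generally not forgetful.

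## A Appendix Organization

Appendix B.1 proves Lemmas 1 and 2, and B.2 proves Theorems 1 and 2. Appendix B.3 constructs the model for Theorem 3, and B.4 treats the infinite horizon. Appendix C proves Theorems 5 and 6.

## B Lemmas and Proofs From Formal Analysis [Section 4]

### B.1 Returns of a Forgetful Filter

**Proof of Lemma 1.** Let $\zeta\in(0,1)$ be a lower bound on all positive entries of the matrices $M_{a,o}$. Two nonzero rows of one matrix have the same support, so each is at least $\zeta$ times the other. Applying this to the first matrix of $h$ gives $\Pr_s(h)\le\zeta^{-1}\Pr_{s'}(h)$.

Write $M_h=M_1\cdots M_t$ and $z_i=M_{i+1}\cdots M_t\mathbf 1$. On states with $z_{i-1}(s)>0$, define the stochastic kernel
$$P_i(s,s'')=M_i(s,s'')\,z_i(s'')/z_{i-1}(s).$$
Each row of $P_i$ is at least $\zeta^2$ times any other, so $P_i$ contracts $\ell_1$ distances between distributions by a factor $1-\zeta^2$. Row $s$ of $P_1\cdots P_t$ is $bp^*(s,h)$. Thus Definition 1 holds with $C=2/\zeta$ and $\lambda=1-\zeta^2$. ∎

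Lemma 2 follows from three further lemmas. The first is a standard root-separation bound.

**Lemma 3.** *Distinct complex roots of a nonzero integer polynomial of degree at most $2d$, with coefficients bounded by $\chi$ in absolute value, are at distance at least $(4\chi)^{-4d^2}$.*

*Proof.* Let $a$ be the leading coefficient. For each root $\xi$, the number $a\xi$ is an algebraic integer, and $|a\xi|\le2\chi$ by Cauchy's bound. The product of $a\xi-a\xi'$ over ordered pairs of distinct roots is Galois invariant, so it is a nonzero integer. It has fewer than $4d^2$ factors, each of modulus at most $4\chi$. Every factor therefore has modulus at least $(4\chi)^{1-4d^2}$. Divide by $|a|\le\chi$. ∎

For an integer $K\ge2$, a *$K$-chain of length $r$* is a sequence of integers $t_0<t_1<\dots<t_r$ whose lags $u_i=t_i-t_0$ satisfy $u_1\ge K$ and $u_{i+1}\ge Ku_i$.

**Lemma 4.** *For $L\ge2$, a subset of $L$ consecutive integers that contains no $K$-chain of length $r$ has $O_{K,r}(\log^{r-1}L)$ elements.*

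*Proof.* Let $f_r$ be the largest size of such a set. Clearly $f_1\le K$.

Take a set with no chain of length $r+1$, and let $t^*$ be its maximum. Put $\alpha=1+1/K$, and group the other elements $t$ by the index $i$ for which $t^*-t\in[\alpha^i,\alpha^{i+1})$. If class $i$ contained a chain $t_0<\dots<t_r$, then
$$K(t_r-t_0)<\alpha^i\le t^*-t_0,$$
so $t^*$ would extend it. Hence $f_{r+1}\le1+(1+\log_\alpha L)f_r$. ∎

The next lemma is the main step. Because of Bayesian normalization, the linear forms involved depend on the threshold. We show that each return in a chain either increases their rank or places the interval next to a point of $R_L$.

**Lemma 5.** *For every forgetful gPOMDP there are $\kappa$ and $K$ with the following property. Let $J$ be $L$-generic and $\varphi\subseteq\mathcal S$. Along any possible history, the set $\{t:b_t(\varphi)\in J\}$ contains no $K$-chain of length $d^2+1$ with all lags at most $L$.*

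*Proof.* Suppose such a chain exists. The constants $\kappa$ and $K$ are specified in Step 2 and depend only on $d,Q,C,\lambda$.

**Step 1: linear forms.** For each lag $u$ of the chain, consider the states from which the $u$ steps following $t_0$ are possible. These sets are nonempty and decrease with $u$, so they take at most $d$ values. Hence $d+1$ of the lags share one set $\mathcal S'$. Rename them $u_1<\dots<u_{d+1}\le L$, and put $u_0=0$. We still have $u_1\ge K$ and $u_{i+1}\ge Ku_i$.

Let $h_i$ be the history of the $u_i$ steps following $t_0$. Let $x$ be $b_{t_0}$ conditioned on $\mathcal S'$, which does not alter the beliefs after the histories $h_i$. For $s\in\mathcal S'$, put
$$q_i=bp^*(x,h_i)(\varphi)\in J,\qquad q_i(s)=bp^*(s,h_i)(\varphi),\qquad w_i(s)=\frac{\Pr_s(h_i)}{\max_{s'}\Pr_{s'}(h_i)}\in[1/C,1].$$
Define $g_i(\theta)\in\mathbb R^{\mathcal S'}$ by $g_i(\theta)(s)=w_i(s)(q_i(s)-\theta)$. By Bayes' rule, $q_i$ is the average of the $q_i(s)$ with weights proportional to $x(s)w_i(s)$. Together with Definition 1, this gives
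$$\langle x,g_i(\theta)\rangle=\bar w_i\,(q_i-\theta),\qquad \bar w_i=\langle x,w_i\rangle\in[1/C,1],\tag{1}$$
$$\|g_i(\theta)\|_\infty\le C\lambda^{u_i}+|q_i-\theta|.\tag{2}$$

Let $\Gamma_j(\theta)$ be the Gram determinant of $g_1(\theta),\dots,g_j(\theta)$, with $\Gamma_0=1$. It is a polynomial that is nonnegative on $\mathbb R$. Since $|\mathcal S'|\le d$, we have $\Gamma_{d+1}\equiv0$, and every $\Gamma_j$ has degree at most $2d$.

**Step 2: constants.** The entries of each $g_i$ are affine in $\theta$ with coefficients in $[-1,1]$. So there is $c_0\ge2$, depending only on $d$, that bounds the coefficients of each $\Gamma_j$ and its Lipschitz constant on $[-1,2]$. By Cramer's rule applied to the Gram matrix, we may also require the following. If $\theta\in[-1,2]$, $\Gamma_{j-1}(\theta)>0$ and $g_j(\theta)=\sum_{i<j}\alpha_ig_i(\theta)$, then
$$\sum_{i<j}|\alpha_i|\le c_0\,\|g_j(\theta)\|_\infty/\Gamma_{j-1}(\theta).\tag{3}$$

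Choose an integer $\kappa$ with $2^\kappa\ge c_0Q^4$, and set
$$c_1=4d^2(\kappa+2)+1,\qquad c_2=\kappa+2dc_1.$$
Choose $K\ge2$ so that, for every $u\ge K$,
$$c_02^{-u}\le\tfrac12\,2^{-c_2u/K},\qquad 2c_0\,2^{c_2u/K}\,(C\lambda^u+2^{1-u})\le\frac1{2C}.\tag{4}$$
Such a $K$ exists because $2^{c_2/K}\max(\lambda,1/2)$ stays bounded away from $1$ from below as $K\to\infty$.

The number $n_i=Q^{u_i}\max_s\Pr_s(h_i)$ is a positive integer at most $Q^{u_i}$. The vector $n_ig_i(\theta)$ is the restriction to $\mathcal S'$ of $Q^{u_i}M_{h_i}(\mathbf 1_\varphi-\theta\mathbf 1)$, so it has integer coefficients. Since $u_1+\dots+u_j\le2u_j$, we have $(n_1\cdots n_j)^2\le Q^{4u_j}$. Therefore
$$p_j=(n_1\cdots n_j)^2\,\Gamma_j$$
is an integer polynomial with coefficients bounded by $2^{\kappa u_j}$.

Finally, $R_L$ contains all multiples of $2^{-\kappa L}$ in $[0,1]$. Genericity thus implies $|J|\le2^{-L}$.

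**Step 3: a small determinant has a nearby zero.** Fix $\theta_0\in J$. Since $\Gamma_0=1$ and $\Gamma_{d+1}=0$, there is a least $j\ge1$ with $\Gamma_j(\theta_0)<2^{-c_2u_j}$. Write $u=u_j$. By minimality,
$$\Gamma_{j-1}(\theta_0)\ge2^{-c_2u/K}.\tag{5}$$
We claim that there is $\theta^*\in R_L$ with
$$\Gamma_j(\theta^*)=0,\qquad|\theta^*-\theta_0|\le2^{-u}.\tag{6}$$

If $p_j\equiv0$, take the multiple of $2^{-\kappa L}$ nearest to $\theta_0$. Otherwise $|p_j(\theta_0)|<2^{-2dc_1u}<1$, so $p_j$ is not constant. Its leading coefficient has modulus at least $1$, so factoring it gives a complex root $\theta^*$ with $|\theta^*-\theta_0|<2^{-c_1u}$. If $\theta^*$ were not real, its conjugate would be a different root at distance less than
$$2^{1-c_1u}\le(4\cdot2^{\kappa u})^{-4d^2},$$
contradicting Lemma 3. Hence $\theta^*$ is real and belongs to $R_L$. This proves (6).

**Step 4: the zero is too close to $J$.** By (4), (5), (6) and the Lipschitz bound,
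$$\Gamma_{j-1}(\theta^*)\ge\tfrac12\,2^{-c_2u/K}>0.$$
Since $\Gamma_j(\theta^*)=0$, we can write $g_j(\theta^*)=\sum_{i<j}\alpha_ig_i(\theta^*)$, where the sum is empty if $j=1$. Also $|q_j-\theta^*|\le|J|+2^{-u}\le2^{1-u}$. Thus (2), (3) and (4) give $\sum_{i<j}|\alpha_i|\le1/(2C)$.

Take the inner product of this linear relation with $x$ and apply (1). All the $q_i$ lie in $J$, so
$$\frac1C\,|q_j-\theta^*|\le\sum_{i<j}|\alpha_i|\,|q_i-\theta^*|\le\frac1{2C}\big(|q_j-\theta^*|+|J|\big).$$
It follows that $|q_j-\theta^*|\le|J|$, which contradicts $\operatorname{dist}(J,R_L)>|J|$. ∎

**Proof of Lemma 2.** Combine Lemma 5 with Lemma 4 for $r=d^2+1$. ∎

### B.2 The Upper Bound

**Proof of Theorem 1.** Put $L=\lceil\Lambda_H\rceil$ and $\Delta=(2Q)^H$. Every query value in the tree has the form $b_0M_h\mathbf 1_\varphi/b_0M_h\mathbf 1$, which is a fraction with denominator at most $\Delta$. Distinct query values therefore differ by at least $\Delta^{-2}$.

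Starting from $[0,1)$, repeatedly bisect every half-open interval that is not $L$-generic and has length at least $\Delta^{-2}$. There are $O(H)$ levels. At each level, a point of $R_L$ makes at most four intervals non-generic. The process thus ends with $O(H|R_L|)$ intervals.

Each final interval that is not generic contains at most one query value. If it contains one, split it into that point and the parts on either side. Add $(-\infty,0)$, $\{1\}$ and $(1,\infty)$. This partitions $\mathbb R$ into $2^{O(L)}$ intervals, each of which is generic, a singleton, or free of query values. Use its $n$-fold product as the partition of $\mathbb R^n$.

Fix a box $B=J_1\times\dots\times J_n$ and a path. If a node with belief $b$ is undecided, then for some $j$ the interval $J_{i_j}$ contains $b(\varphi_j)$ and is not a singleton. That interval must be generic. Applying Lemma 2 to each of the $k$ queries bounds the number of undecided nodes by
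$$k\,(H/L+1)\cdot O(\log^{d^2}L)=O(\Lambda_H).\qquad∎$$

**Proof of Theorem 2.** Fix a scenario and a box $B$ from Theorem 1. Arrange the traces of the points of $B$ in a prefix tree. A prefix determines a node of the strategy tree. It has at most $3^k$ continuations if that node is undecided, and one otherwise. Each path branches $O(\Lambda_H)$ times, so $B$ contributes $2^{O(\Lambda_H)}$ traces. Summing over the boxes proves the first claim.

An aligned leaf $\ell$ is reached by some $\vartheta$ in scenario $\omega$ exactly when executing its actions in $\omega$ produces its observations. For uniform $\omega$, this event has probability $\Pr(\ell)$. The sum in the theorem is therefore the expected number of leaves reached in a scenario. ∎

### B.3 The Lower Bound

Put $\rho=1/8$. A *register machine* has a finite control, five registers $z\in[-1,1]^5$, and a real threshold $\theta$. In control state $y$, it tests whether $z_{i(y)}>\theta$, with outcome $a=1$ if so and $a=0$ otherwise. It then moves to control state $\delta(y,a)$ and sets $z\leftarrow A^{y,a}z+f^{y,a}$. All entries of $A^{y,a}$ and $f^{y,a}$ are rational and at most $\rho$ in absolute value. One control state accepts. To reject means to loop forever without accepting.

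**Lemma 6.** *Every register machine is simulated step for step by a forgetful gPOMDP under a two-rule policy with one threshold $\vartheta$, where $\theta=10\vartheta-1$. The observations are determined by the actions, and the goal is reached exactly when the machine accepts.*

*Proof.* Use one goal state and states $(y,i,\sigma)$, where $y$ is non-accepting, $1\le i\le5$ and $\sigma=\pm1$. The actions are the test outcomes, and the observation is the new control state. If $\delta(y,a)$ accepts, the system moves to the goal. Otherwise,
$$\mathcal T\big((y,j,\sigma),a,(\delta(y,a),i,\sigma')\big)=\frac{1+\sigma'\,(5\sigma A^{y,a}_{ij}+f^{y,a}_i)}{10}.$$
These numbers are at least $1/40$ and sum to $1$ over $(i,\sigma')$. Each $M_{a,o}$ is subrectangular, so the model is forgetful by Lemma 1.

Represent the configuration $(y,z)$ by the belief $b(y,i,\sigma)=(1+\sigma z_i)/10$. Summing over $(j,\sigma)$ shows that action $a$ produces the belief representing $(\delta(y,a),A^{y,a}z+f^{y,a})$. Let $\varphi$ consist of the states $(y,i(y),+1)$ for all $y$. Then $b(\varphi)>\vartheta$ exactly when $z_{i(y)}>\theta$. ∎

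**Tapes.** A *tape* is a word over a fixed finite alphabet that begins with $\vdash$ and ends with $\dashv$. These markers occur nowhere else. Encode each symbol as a block of $\beta\ge3$ signs. Choose the code so that the block of $\vdash$ begins with $+1$, and so that the blank $\square$ and the digits satisfy $\square<0<1$ in lexicographic order.

For a nonempty sign word $w$, put $[w]=\sum_iw_i\rho^i$. Then $[w]$ has the sign of $w_1$ and absolute value in $(\rho/2,2\rho)$. On words of equal length, the map $w\mapsto[w]$ preserves lexicographic order.

**Passes.** Name the registers $X,Y,Z,U,V$. A *pass* begins with
$$X=Z=[w],\qquad Y=0,\qquad U=\rho,\qquad V=-\rho,$$
where $w$ is the code of the tape (a forward pass) or its reversal (a backward pass). The control remembers the direction. Write $\nu=|w|\ge6$. At each step, $U$ and $V$ are multiplied by $\rho^2$. The other updates are listed below, and a register with no listed update is set to zero.

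- *Read.* Test $X$. Put $e=+1$ if $X>\theta$, and $e=-1$ otherwise. Set $X\leftarrow\rho X-e\rho U$ and $Z\leftarrow\rho^3Z$. Decode the signs $e$ in blocks, rejecting if a block is invalid. Stop reading when the marker that ends this direction has been decoded, say after $\nu'$ steps.
- *Probe and check.* In the next three steps, test $Z$, $U$ and $V$. The test of $Z$ is the *probe*. Reject unless the other two tests give $U>\theta$ and $V\le\theta$.
- *Write.* Concurrently, a finite transducer replaces each decoded symbol by one symbol. It preserves the markers and may insert one symbol before the final marker. Starting at step $\beta+1$, write one output sign $e'$ per step by setting $Y\leftarrow\rho Y+\rho e'$.
- *Reset.* Writing ends at step $\nu'+\beta$ or $\nu'+2\beta$. In that step, assign the new value of $Y$ to both $X$ and $Z$, and set $(Y,U,V)=(0,\rho,-\rho)$.

All coefficients are at most $\rho$ in absolute value. Writing reverses the output, so passes alternate in direction.

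**Lemma 7.** *For every $\theta$, a pass that finishes without rejecting reads $w$ correctly, and its probe tests whether $\rho^{3\nu}[w]>\theta$. If $0\le\theta\le\rho^{3\nu}$, the pass finishes without rejecting in $O(\nu)$ steps.*

*Proof.* After $j<\nu$ correct reads, induction gives
$$X=\rho^{2j}[w_{j+1}\cdots w_\nu],\qquad U=\rho^{2j+1}.$$
The next read is therefore correct whenever $|\theta|<\rho^{2j+1}/2$.

The check succeeds exactly when $-\rho^{2\nu'+5}\le\theta<\rho^{2\nu'+3}$. In that case, the first $\min(\nu,\nu')$ reads were correct. This forces $\nu'=\nu$, so $Z=\rho^{3\nu}[w]$ at the probe.

If $0\le\theta\le\rho^{3\nu}$, all $\nu$ reads are correct, and the check succeeds because $3\nu>2\nu+3$. ∎

**Extracting digits from the threshold.** Starting from a tape ${\vdash}\,F\,\#\,{\dashv}$, where $F$ is an input word and $\#$ is a separator, the machine runs three stages.

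1. Probe in a forward pass. While the probe reports $Z>\theta$, append a blank and probe again.
2. While a blank remains, replace the first blank by $1$ and probe in a forward pass. If $Z>\theta$, change that symbol, which is the last digit on the tape, to $0$.
3. Run a fixed verifier that sweeps over the tape without changing its length and ignores the probes. It may accept only after a completed pass.

Each iteration of Stages 1 and 2 takes a constant number of passes. Appendix C specifies the verifier, whose choice does not matter for Theorem 3.

**Lemma 8.** *For every $\theta$, if Stage 3 is reached, it starts from a tape ${\vdash}\,F\,\#\,x\,{\dashv}$ with $x$ a binary word. Conversely, for every $x\in\{0,1\}^p$, there is $\theta_x\in(0,1)$ under which Stage 3 starts from this tape after $O(p+1)$ passes. Under $\theta_x$, no check fails and every pass takes $O(|F|+p+1)$ steps.*

*Proof.* The first claim follows from Lemma 7, whatever the outcomes of the probes.

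For the converse, let $w^*$ encode the desired tape, let $\nu^*=|w^*|$, and put $\theta_x=\rho^{3\nu^*}[w^*]>0$. By Lemma 7, every pass with $\nu\le\nu^*$ succeeds. In a forward pass with $\nu<\nu^*$,
$$\rho^{3\nu}[w]>\rho^{3\nu+1}/2>2\rho^{3\nu^*+1}>\theta_x.$$
When $\nu=\nu^*$, the probe tests whether $w$ exceeds $w^*$ lexicographically. Since blanks precede both digits, Stage 1 stops with exactly $p$ blanks.

In Stage 2, the word $x_1\cdots x_{j-1}1\square\cdots\square$ exceeds $x$ exactly when $x_j=0$. By induction on $j$, this stage writes $x$. ∎

**Proof of Theorem 3.** Apply Lemma 6 to this machine with $F$ empty, which fixes $b_0$. By Lemma 8, the thresholds $\theta_x$ for $x\in\{0,1\}^p$ produce different tapes at the start of Stage 3, all within $O(p^2)$ steps. The rule sequence determines the entire run, so these thresholds produce $2^p$ different rule sequences. Take $p=\lfloor c\sqrt H\rfloor$ for a sufficiently small constant $c>0$. ∎

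### B.4 The Infinite Horizon

**Proof of Theorem 4.** Let $\Xi_t$ be the set of alternating sequences of $t$ sign vectors and $t$ observations that have positive probability under some $\vartheta$. Each $\xi\in\Xi_t$ determines a history $h$, and the parameters consistent with $\xi$ form a box $B_\xi$. Put $p_\xi=b_0M_h\mathbf 1_{\mathcal S\setminus\mathcal G}$. Since goal states are absorbing,
$$E^\gamma_\pi=\sum_{t\ge0}\ \sum_{\xi\in\Xi_t}\gamma^tp_\xi\,\mathbf 1_{B_\xi}.$$
It remains to show that the coefficients are summable.

For large $t$, take the partition of Theorem 1 with horizon $t$. For each of its boxes $B$, define a randomized policy $\pi_B$. At each belief, this policy draws uniformly from the sign vectors realized by points of $B$ and applies the corresponding rule.

If $B_\xi$ meets $B$, then $\pi_B$ follows $\xi$ and remains outside $\mathcal G$ with probability at least $2^{-O(\Lambda_t)}p_\xi$. This is because only $O(\Lambda_t)$ of its draws have more than one outcome, and each draw has at most $3^k$ outcomes. These events are disjoint for different $\xi$. Summing over $\xi$ and then over the boxes gives
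$$\gamma^t\sum_{\xi\in\Xi_t}p_\xi\le2^{O(\Lambda_t)}\,\gamma^t\max_B\Pr\nolimits_{\pi_B}(\tau>t).$$
Under either hypothesis, the right side is summable, since $\Lambda_t=o(t)$.

Along a line, each $\mathbf 1_{B_\xi}$ is the indicator of an interval. An absolutely summable combination of such indicators has bounded variation and no continuous part. ∎

**Proof of Proposition 1.** Every policy satisfies $\Pr(\tau>t)\le\mu^{t-1}$, so the model is proper.

Write $a_t=1$ for a pull at step $t$ and $a_t=0$ for a push. If the shift is still running after $t$ steps, the gate is latched open with probability $\sum_{i\le t}a_i2^{-i}$, and each loose state has probability $2^{-t-1}$. Thus $a_{t+1}=1$ exactly when
$$\sum_{i\le t}a_i2^{-i}+2^{-t-1}\le\vartheta.$$
The $a_t$ are therefore the binary digits of $\vartheta$. All $2^H$ sequences occur in any scenario in which the shift continues throughout.

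If the shift ends at step $t$, then $\tau=t+a_t$. Hence
$$E^1_\pi(\vartheta)=\frac1{1-\mu}+(1-\mu)\sum_{t\ge1}\mu^{t-1}a_t.$$
For $\mu=1/2$, this equals $2+\vartheta$. In general, it jumps by $\mu^{t-1}(1-2\mu)$ at every odd multiple of $2^{-t}$ in $(0,1)$. A fixed open subinterval contains $\Omega(2^t)$ such points for large $t$, so the variation there is infinite when $\mu>1/2$. ∎

## C Proofs For Scenario Refinement Search [Section 5]

We use a standard consequence of symmetrization and Massart's (2000) finite-class lemma. Suppose a family of $[0,1]$-valued functions takes at most $G$ distinct value vectors on any $N$ points. Then, for $N$ independent identically distributed samples, the expected maximum absolute difference between empirical and true means is at most $2\sqrt{2\ln(2G)/N}$.

**Proof of Theorem 5.** Let $P$ be the largest number of traces in a scenario. In Step 2, the boxes correspond to distinct trace prefixes, so each scenario has at most $P$ boxes at any time. The grid in Step 3 has at most $(4NP+1)^n$ cells, and all $N$ sampled costs are constant on each cell. SRS therefore minimizes the empirical cost exactly.

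Using only $P\le3^{kH}$, set $G=(4N3^{kH}+1)^n$, and choose the least $N$ with
$$2H\sqrt{2\ln(2G)/N}\le\eta/20.$$
This $N$ is polynomial in $H/\eta$. By Markov's inequality, with probability at least $0.9$, every empirical cost is within $\eta/2$ of its expectation. On that event, the output is within $\eta$ of optimal.

All beliefs and cut points are rationals with $O(H)$ bits, so the running time is polynomial in $N$, $P$ and $H$. Theorem 2 gives $P\le2^{O(\Lambda_H)}$. ∎

**Proof of Theorem 6.** Let $F$ encode a 3-CNF formula with at most $v$ variables and $v$ clauses, using binary variable indices of equal length. Then $|F|=O(v\log v)$.

The verifier in Stage 3 works on ${\vdash}\,F\,\#\,x\,{\dashv}$ by marking symbols. It takes the first literal without a value and the next unused bit of $x$, rejecting if it needs a bit and none remains. It compares that literal's index with all later indices simultaneously, using a constant number of passes per bit position. It then assigns the chosen bit to every occurrence of that variable and repeats. Once all literals have values, it accepts exactly when all clauses are satisfied. This takes $O(v\log v)$ passes, and the control does not depend on $F$.

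Let $b_0$ represent the machine's initial configuration on input $F$. It has a common denominator $2^{O(v\log v)}$ and is computable in polynomial time. Put $H=c\,v^2\lceil\log_2v\rceil^2$ for a sufficiently large integer constant $c$, so that this denominator is at most $2^H$.

If $F$ is satisfiable, some $x\in\{0,1\}^v$ makes the verifier accept. By Lemma 8, the corresponding threshold reaches the goal within $O(v^2\log^2v)$ steps, so the minimum cost is at most $H/2$. If $F$ is unsatisfiable, Lemmas 7 and 8 show that no threshold leads to acceptance, so every threshold has cost $H$.

Run the hypothesized algorithm, and simulate the machine for $H$ steps with the returned threshold. For unsatisfiable $F$, the machine never accepts. For satisfiable $F$, the returned threshold has cost at most $3H/4$ with probability at least $2/3$, in which case the machine accepts. Since $\sqrt H/\log H=\Theta(v)$, this decides satisfiability in time $2^{o(v)}$, contradicting rETH. ∎
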